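# Exact Dimension-Free Limits for SFBD-OMNI and Black-Box Distribution Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

SFBD-OMNI (Lu, Yu and Lo, 2025) restores a distribution by passing repeatedly through a black-box corruption process and back. If the truth is within KL divergence $D$ of the initialization, its KL error on the corrupted distribution after $K$ rounds is $O(D/K)$. We determine how far this guarantee can be improved, in the worst case over finite state spaces of unrestricted size. Among deterministic methods that make a bounded number of forward and backward queries per round, the optimal error is exactly $D/(K+1)$. SFBD-OMNI attains it, and remains exactly optimal for its regularized objective at every prior weight. The same lower bound holds for randomized methods with clean samples that query reconstructions to arbitrarily small, but nonzero, relative error. For squared Hellinger, $\chi^2$ and reverse KL error, the deterministic optimum is instead $(1+o(1))D/(K\log K)$ for fixed $D$, and a new algorithm attains it. In squared Hellinger error, this improves on SFBD-OMNI by a factor asymptotic to $\log K$.

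## 1 Introduction

When clean data are scarce, a generative model can be trained on its own reconstructions of corrupted observations. SFBD-OMNI (Lu et al., 2025) and DiffEM (Hosseintabar et al., 2025) both work this way. Each round corrupts samples from the current model, learns to undo the corruption, and applies the result to the observed data. At the population level, this is an expectation–maximization (EM) iteration.

Rounds are expensive, and the known guarantee improves slowly with their number. Lu et al. bound the KL error between corrupted distributions by $D/(\gamma K)$, where $\gamma$ is the fraction of reconstructions refreshed per round. The bound involves neither the dimension nor the corruption process. Since the objective is convex, one might expect momentum or reweighting to do better. *What is the best guarantee of this form that any method can offer?*

For deterministic methods, we answer this question with sharp constants. A method may apply the corruption operator to a bounded number of arbitrary vectors in each round, and then do the same with its adjoint. In this model, the KL guarantee of SFBD-OMNI cannot be improved at all, for any $K$, $D$ or prior weight (Theorem 1). In a second model, with slightly inexact reconstructions, the unregularized lower bound survives randomization, clean samples and identifiability (Theorem 2).

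The answer changes when a missed observation carries a bounded penalty. SFBD-OMNI still has worst-case squared Hellinger error asymptotic to $D/K$ (Proposition 3). We give an algorithm that achieves $D/(K\log K)$, and show that both the rate and the constant are optimal, for a whole family of divergences (Theorem 4).

Our lower bounds use state spaces of size exponential in $K$ or larger. They do not exclude faster rates that depend on the number of states or on a particular corruption. Earlier work is reviewed in Appendix A.

## 2 Preliminary

**Ambient projection.** Let $X,Y$ be finite sets and $r(y\mid x)$ a Markov kernel. Write

$$Tp(y)=\sum_x r(y\mid x)p(x),\qquad T^*w(x)=\sum_y r(y\mid x)w(y).$$

An *instance* consists of such a kernel, a clean distribution $p_{\rm data}$, and a prior $h$ on $X$, such as a pretrained model. We assume that $h$ and $q=Tp_{\rm data}$ have full support. The augmented Kullback–Leibler ambient projection (KLAP) problem of Lu et al. is to minimize

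$$J_\lambda(p)=\mathrm{KL}(q\,\|\,Tp)+\lambda\,\mathrm{KL}(h\,\|\,p),\qquad\lambda\ge0 .$$

Let $p^*_\lambda$ be its minimizer when $\lambda>0$, and put $p_0^*=p_{\rm data}$. We write $\mathcal I_\lambda(D)$ for the class of all instances, of any size, with $\mathrm{KL}(p_\lambda^*\|h)\le D$.

**SFBD-OMNI.** Products and quotients of vectors are entrywise. An ideal bridge model trained on a prior $p$ maps observations with law $\nu$ to reconstructions with law $p\,T^*(\nu/Tp)$. With $g_p=T^*(q/Tp)$, SFBD-OMNI is

$$p^0=h,\qquad p^{k+1}=\frac{p^kg_{p^k}+\lambda h}{1+\lambda}.\tag{1}$$

For $\lambda=0$, the online recursion analysed by Lu et al. is

$$p^0=h,\qquad p^{k+1}=(1-\gamma)p^k+\gamma\,p^kg_{p^k}.\tag{2}$$

**Divergences.** For convex $f\ge0$ with $f(1)=0$, let $D_f(\mu\|q)=\mathbb E_q f(\mu/q)$. The functions

$$\varphi(t)=t-1-\log t,\qquad \eta(t)=t\log t-t+1$$

give $\mathrm{KL}(q\|\mu)$ and the reverse divergence $\mathrm{KL}(\mu\|q)$, respectively. The function $(\sqrt t-1)^2\le\varphi(t)$ gives the squared Hellinger distance $H^2$.

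## 3 Round Complexity of KLAP

### 3.1 The exact limit

A *$(K,Q)$-learner* is a deterministic procedure that knows $X,Y,h,q$ but not $r$. It runs for $K$ rounds. In each round it first makes at most $Q$ *forward queries* $v\mapsto Tv$, and then at most $Q$ *backward queries* $w\mapsto T^*w$. Finally it outputs a distribution $\hat p$ on $X$.

Queries are arbitrary real vectors and may depend on all earlier answers. Answers are exact and computation is free. The model therefore permits momentum, schedules for $\lambda$ and $\gamma$, and arbitrary reweighting of the observations. Iteration (1) is a $(K,1)$-learner.

**Theorem 1 (Exact optimality).** *For all $\lambda\ge0$, $D>0$, $K\ge0$ and $Q\ge1$,*

$$\inf_{(K,Q)\text{-learners}}\ \sup_{\mathcal I_\lambda(D)}\ \big[J_\lambda(\hat p)-\min J_\lambda\big]=\frac{(1+\lambda)D}{K+1}.$$

*The iterate $p^K$ of (1) attains the infimum.*

Proofs appear in Appendices B–D. The upper bound follows from Zhao (2021), and our contribution is the matching lower bound. It shows that neither additional queries within a round nor the strict convexity supplied by $\lambda>0$ improves the guarantee.

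The hard instance hides the solution at the end of a chain of $K+1$ nested sets. Each set has roughly $e^{-R}$ times the prior mass of its predecessor, and each round exposes one set. Until the last set is exposed, most observations receive only $e^{-R}$ times their correct probability. The initial divergence is thus about $(K+1)R$, while the final error is about $R$. Giving the construction a small total mass scales both quantities to the prescribed $D$.

### 3.2 Randomization, clean samples and identifiability

Call a vector *$\tau$-accurate* if each entry is within a factor $e^{\pm\tau}$ of its true value. A *reconstruction learner* may be randomized. It receives $X,Y,h$, a $\tau$-accurate version of $q$, and $m$ independent samples from $p_{\rm data}$. In each of $K$ rounds it submits a batch of at most $Q$ full-support priors. For each prior $p$, an oracle returns $\tau$-accurate versions of $Tp$ and $g_p$.

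**Theorem 2 (Robustness of the limit).** *Fix $K,m\ge0$, $Q\ge1$ and $D,\tau,\varepsilon>0$. For every reconstruction learner, there are an instance in $\mathcal I_0(D)$ with injective $T$ and a $\tau$-accurate oracle such that*

$$\mathbb E\,\mathrm{KL}(q\|T\hat p)\ge(1-\varepsilon)\frac{D}{K+1}.$$

*Conversely, run (1) with $\lambda=0$ and any $\tau$-accurate oracle, normalizing after each step. On $\mathcal I_0(D)$, the average of $p^0,\dots,p^K$ has error at most $D/(K+1)+2\tau$.*

The hard instance depends on $m$. Clean samples can still help by supplying a better prior, but once $D$ is fixed, they do not improve the worst-case bound.

## 4 A Logarithmic Improvement for Other Divergences

The lower bounds above exploit $\varphi(0)=\infty$: missing a rare observation can be arbitrarily costly. The slow convergence of SFBD-OMNI itself does not depend on this feature.

**Proposition 3 (Worst case of the online update).** *Fix $D>0$ and $\gamma\in(0,1]$. As $K\to\infty$, the iterates (2) satisfy*

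$$\sup_{\mathcal I_0(D)}\ \min_{k\le K}H^2(q,Tp^k)=(1+o(1))\frac{D}{\gamma K}.$$

*The same holds with $\mathrm{KL}(q\|Tp^k)$ in place of $H^2$.*

**Pruned conjugate projections.** The following method does better. It makes each residual orthogonal to the previous residual and to a clipped sum of earlier residuals. When forming the output, it discards mass that grew by more than a factor $L$ in one round.

> **Algorithm 1.** Parameters $L\ge e$ and $c>0$. Set $p^0=h$. For $k=1,\dots,K$:
>
> 1. *Forward.* Compute $a_{k-1}=Tp^{k-1}/q$ and $s_{k-1}=T\big(\sum_{j=1}^{k-1}\tilde p^j\big)/q-(k-1)$.
> 2. *Backward.* Put $w_k=\max\{s_{k-1}/c,-1\}$. Compute $T^*a_{k-1}$ and $T^*w_k$.
> 3. *Project.* Let $p^k$ minimize $\mathrm{KL}(p\|p^{k-1})$ over distributions satisfying $\langle T^*a_{k-1},p\rangle=1$ and $\langle T^*w_k,p\rangle=\langle w_k,q\rangle$.
> 4. *Prune.* Put $\tilde p^k=\min\{p^k,Lp^{k-1}\}$.
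>
> Output $\hat p\propto\sum_{k=1}^K\tilde p^k$.

This is a $(K,2)$-learner. Call $f$ *admissible* if it is convex and continuous on $[0,\infty)$ and, for some $C$,

$$0<f(t)\le C(t-1)^2\quad\text{for all }t\ne1 .$$

Squared Hellinger, $\chi^2$ and reverse KL are admissible with $f(0)=1$. Jensen–Shannon is admissible with $f(0)=\frac12\log2$.

**Theorem 4 (Sharp rate for admissible divergences).** *Fix $D>0$, $Q\ge2$ and an admissible $f$. As $K\to\infty$,*

$$\inf_{(K,Q)\text{-learners}}\ \sup_{\mathcal I_0(D)}D_f(T\hat p\,\|\,q)=(1+o(1))\frac{f(0)\,D}{K\log K}.$$

*Algorithm 1 attains this with $L=K/\log^3K$ and $c=K/\log K$, without knowing $f$ or $D$.*

The logarithm has a simple source. Fluctuations much smaller than $K$ average out over $K$ rounds. Growth by a factor close to $K$ uses about $\log K$ of the budget $D$ per unit of mass. Only about $D/\log K$ of the $K$ units of mass in the output sum therefore need to be pruned.

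**Comparison to existing methods.** Proposition 3 and Theorem 4 separate Algorithm 1 from SFBD-OMNI by a factor asymptotic to $\log K$ in $H^2$. For reverse KL, Theorem 4 improves the $O(D/K)$ guarantee of entropic mirror descent (Bauschke et al., 2017) on consistent stochastic systems, and shows that the improved bound is asymptotically optimal.

## 5 Discussion

Among deterministic learners, SFBD-OMNI has the best possible dimension-free guarantee for its own objective. For squared Hellinger error, the available improvement is exactly one logarithm. Larger gains require further assumptions on the instance or a stronger form of access.

Algorithm 1 is a population-level method, and we have not studied its behaviour with learned networks. Two questions remain open. We do not know whether its rate can be reached using only the reconstructions $p\,g_p$, or whether Theorem 1 extends to randomized learners with arbitrary exact queries.

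## A Related Work

For $\lambda=0$, iteration (1) is the Richardson–Lucy algorithm, and also Cover's (1984) portfolio algorithm. Zhao (2021) proved the bound $D/(K+1)$. Hosseintabar et al. (2025) gave a version with training errors, whose argument underlies the upper bound in Theorem 2. Lu et al. (2025) treated the online update. These works do not give lower bounds against other algorithms.

Dragomir et al. (2019) showed that mirror descent is optimal, up to a factor of two, among Bregman first-order methods when the reference function is adversarial. Aguirre and Ostrovskii (2026) ruled out acceleration for the class of all entropy-smooth convex functions. Lower bounds for these broad classes do not transfer to KLAP, where the objective has a fixed form and the learner can query the operator itself.

The closest query model is that of Kornowski and Shamir (2024) for matrix games, and of Diakonikolas and Kornowski (2026) for packing and covering programs. Both concern game values and obtain bounds that are tight up to logarithms. Like them, we use a resisting oracle (Nemirovski and Yudin, 1983) built from rank-one terms orthogonal to past queries. Diakonikolas and Kornowski also select such terms from a polytope in order to maintain nonnegativity. Our nested construction controls the entropy cost of each round, which yields the exact constants. Lemma 1 is the standard vertex argument associated with Beck and Fiala (1981).

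Algorithm 1 combines corrective entropy projections (Kivinen and Warmuth, 1999), the orthogonal residuals of conjugate gradients, and a potential argument in the style of Blackwell (1956). The balance behind the factor $K\log K$ resembles the $\log\Delta/\log\log\Delta$ round complexity of distributed vertex cover (Kuhn et al., 2016; Bar-Yehuda et al., 2017).

## B Theoretical results related to the exact limit

Throughout, $R\ge3$ is an integer, $\zeta=e^{-R}$ and $n=K+1$. We write $e_z$ for the point mass at $z$.

**Lemma 1 (Thinning).** *Let $Z$ be finite, $\alpha\in[0,1]^Z$, $\theta\in(0,1)$ and $v_1,\dots,v_d\in\mathbb R^Z$. There is a vector $0\le\alpha'\le\alpha$ with $\langle v_i,\alpha'\rangle=\theta\langle v_i,\alpha\rangle$ for every $i$, such that $\alpha'(z)\in\{0,\alpha(z)\}$ for all but at most $d$ points $z$.*

*Proof.* The linear conditions define a polytope containing $\theta\alpha$. Take a vertex. If more than $d$ coordinates were strictly between their bounds, some nonzero vector supported on them would be orthogonal to every $v_i$. We could then move in both directions along it, a contradiction. ∎

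**The hard family.** Set

$$d=KQ+2,\qquad \sigma=\frac1{2nR},\qquad \rho=\zeta\sigma,\qquad N=\lceil (nd+1)\rho^{-n}\rceil ,$$

so that

$$\log N=n\big(R+\log(2nR)\big)+\log(nd+1)+O(1).\tag{3}$$

Let $X=X_1\cup\{\bot\}$ and $Y=Y_1\cup\{\bot\}$, where $|X_1|=N$ and $|Y_1|=d/\sigma$. Given $\delta\in(0,1)$, let $h$ and $q$ put mass $1-\delta$ on $\bot$ and spread the rest uniformly. Our kernels send $\bot$ to $\bot$ and $X_1$ into $Y_1$. Note that

$$p(\bot)=1-\delta\quad\Longrightarrow\quad \mathrm{KL}(p\|h)\le\delta\log N.\tag{4}$$

In particular, (4) applies to every solution of $Tp=q$, so it does not matter which solution is used to define $D$.

**Lemma 2 (Hiding the solution).** *For every $(K,Q)$-learner, there is a kernel of this form such that $q=Tp_{\rm data}$ for some $p_{\rm data}$, and the learner's output satisfies*

$$T\hat p=\zeta t\,q\ \text{ on }U,\qquad t=\hat p(X_1)/\delta,$$

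*for a set $U\subseteq Y_1$ with $q(U)\ge(1-1/R)\delta$.*

*Proof.* The $\bot$ coordinates of all answers are known, so we restrict vectors to $X_1$ and $Y_1$. Let $\bar q$ be uniform on $Y_1$.

*Construction.* We choose $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_n\ge0$ on $X_1$, and $\beta_0,\dots,\beta_K\in[0,1]^{Y_1}$, as the interaction proceeds.

- After the forward queries of round $k$, obtain $\alpha_k$ by thinning $\alpha_{k-1}$ with $\theta=\rho$. Use the all-ones vector and all forward queries so far. Treat the output $\hat p$ as the only forward query of round $n$.
- After the backward queries of round $k$, obtain $\beta_k$ by thinning the all-ones vector with $\theta=\sigma$. Use the all-ones vector and all backward queries so far. Choose $\beta_0$ in this way before round 1.

Each application of Lemma 1 involves at most $d$ vectors. Define

$$\xi_0=1,\quad \xi_j=\frac{\alpha_j-\rho\alpha_{j-1}}{1-\rho}\ \ (1\le j\le n),\qquad b_j=\zeta+(1-\zeta)\frac{\beta_j}{\sigma}\ \ (0\le j\le K),\quad b_n=1 .$$

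Then $\mathbb E_{\bar q}b_j=1$ and $\zeta\le b_j<1/\sigma$. A forward query $v$ and a backward query $w$ of round $k$ satisfy

$$\langle v,\xi_j\rangle=0,\qquad\langle w,b_j-1\rangle=0\qquad\text{for all }j\ge k.\tag{5}$$

Define the kernel by any of the following expressions:

$$\frac{r(y\mid x)}{\bar q(y)}=b_0(y)+\sum_{j=1}^n\xi_j(x)\,(b_j-b_{j-1})(y)\tag{6}$$

$$=1+\sum_{j=0}^K(\xi_j-\xi_{j+1})(x)\,(b_j(y)-1)\tag{7}$$

$$=\alpha_n(x)+\sum_{j=0}^K(\alpha_j-\alpha_{j+1})(x)\,\frac{(b_j-\rho b_{j+1})(y)}{1-\rho}.\tag{8}$$

Collecting coefficients shows that each equals $\xi_n+\sum_{j=0}^K(\xi_j-\xi_{j+1})b_j$. Since $\rho b_{j+1}<\zeta\le b_j$, expression (8) is a convex combination of positive probability densities with respect to $\bar q$. Hence $r$ is a Markov kernel.

*Consistency.* In round $k$, answer forward queries using (6) and backward queries using (7), in both cases omitting the summands with $j\ge k$. The remaining terms involve only vectors that have already been chosen. By (5), the omitted terms contribute zero. Every answer is therefore exact for the final kernel.

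*A solution exists.* The vector $\alpha_n$ has at most $nd$ entries outside $\{0,1\}$, and its sum is $\rho^nN\ge nd+1$. Thus $\alpha_n(x^*)=1$ for some $x^*$. By (8), $r(\cdot\mid x^*)=\bar q$. Take $p_{\rm data}=(1-\delta)e_\bot+\delta e_{x^*}$.

*The output misses it.* Each $\beta_j$ has at most $\sigma|Y_1|+d=2\sigma|Y_1|$ nonzero entries. The set $U$ on which all of them vanish therefore has $\bar q(U)\ge1-2n\sigma=1-1/R$. On $U$ we have $b_0=\dots=b_K=\zeta$. Since $\langle\hat p,\xi_n\rangle=0$, expression (6) gives $T\hat p=\zeta\,\hat p(X_1)\,\bar q$ there. ∎

**Lemma 3 (Cost of missed mass).** *Let $f\ge0$ be convex with $f(1)=0$, and let $q$ be any full-support distribution on $Y$. Let $U\subseteq Y_1\subseteq Y$ with $q(U)\ge(1-1/R)q(Y_1)$. If $\mu(Y_1)=t\,q(Y_1)$ and $\mu\le2\zeta\max\{t,1\}\,q$ on $U$, then*

$$D_f(\mu\|q)\ge q(Y_1)\Lambda_f(R),\qquad\Lambda_f(R):=\min\Big\{f(R^2),\ \big(1-\tfrac1R\big)f(2R^2e^{-R})\Big\}.$$

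*As $R\to\infty$, we have $\Lambda_\varphi(R)/R\to1$, and $\Lambda_f(R)\to f(0)$ for admissible $f$.*

*Proof.* The function $f$ is nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$. If $t\ge R^2$, apply Jensen's inequality on $Y_1$. Otherwise $\mu/q\le2R^2e^{-R}<1$ on $U$, and we sum over $U$. The first limit follows from the formula for $\varphi$. The second follows from continuity at $0$ and from $f(R^2)\ge(R^2-1)f(2)\to\infty$. ∎

**Proof of Theorem 1.** *Upper bound.* We use Theorem 1 of Zhao (2021). Let $F(p)=\sum_j\pi_j\log\langle z_j,p\rangle$, where the positive weights $\pi_j$ sum to one and the vectors $z_j\ge0$ are nonzero. From a full-support $p^0$, the iteration $p^{k+1}=p^k\nabla F(p^k)$ satisfies

$$F(p^*)-F(p^K)\le \frac{\mathrm{KL}(p^*\|p^0)}{K+1}$$

for every maximizer $p^*$ on the simplex. Apply this to $F(p)=(\mathbb E_q\log Tp+\lambda\,\mathbb E_h\log p)/(1+\lambda)$. The iteration is then (1), and $J_\lambda+(1+\lambda)F$ is constant.

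*Lower bound.* Apply Lemma 2 with $\delta=(1+\lambda)D/\log N$, which is less than $1$ for large $R$.

For $\lambda=0$, the instance lies in $\mathcal I_0(D)$ by (4). For $\lambda>0$, the minimizer $p=p^*_\lambda$ has full support, so $g_p+\lambda h/p$ is constant. Averaging under $p$ shows that the constant is $1+\lambda$. Hence $p=(pg_p+\lambda h)/(1+\lambda)$. The distribution $pg_p$ gives mass $1-\delta$ to $\bot$, so convexity and (4) yield

$$\mathrm{KL}(p^*_\lambda\|h)\le\frac{\delta\log N}{1+\lambda}=D.$$

Next put $p'=(p_{\rm data}+h)/2$. Then $Tp'\ge q/2$ and $p'\ge h/2$, while $Tp'(\bot)=q(\bot)$ and $p'(\bot)=h(\bot)$. Therefore $\min J_\lambda\le(1+\lambda)\delta\log2$. Lemma 3 now gives

$$J_\lambda(\hat p)-\min J_\lambda\ \ge\ (1+\lambda)D\;\frac{\Lambda_\varphi(R)-(1+\lambda)\log2}{\log N}.$$

By (3), the right side tends to $(1+\lambda)D/(K+1)$ as $R\to\infty$. ∎

*Remark.* For $\lambda=0$, the kernel can be made strictly positive by replacing $r$ with $(1-\zeta)r+\zeta q$. Queries to the new kernel can be simulated from the old one, the solutions of $Tp=q$ are unchanged, and the hypothesis of Lemma 3 still holds.

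## C Theoretical results related to reconstruction learners

Jensen's inequality gives $\log g_p(x)\ge\sum_y r(y\mid x)\log\frac{q(y)}{Tp(y)}$. Consequently,

$$\mathbb E_{p_{\rm data}}\log g_p\ge J_0(p).\tag{9}$$

**Proof of Theorem 2.** *Upper bound.* The normalized update satisfies $p^{k+1}\ge e^{-2\tau}p^kg_{p^k}$. By (9), step $k$ reduces $\mathrm{KL}(p_{\rm data}\|p^k)$ by at least $J_0(p^k)-2\tau$. Data processing gives $\mathrm{KL}(p_{\rm data}\|p^K)\ge J_0(p^K)$. Hence $\sum_{k=0}^KJ_0(p^k)\le D+2\tau K$, and convexity gives the claim.

*Random instance.* Keep $n$ and $\zeta$ as before, and now set

$$\sigma=\frac1{nR},\qquad\theta=\frac{\zeta\sigma}R,\qquad\rho=\frac{\theta}{nQR},\qquad\delta=\frac{D}{n\log(1/\rho)+1}.$$

Take $R\ge5/\tau$ large enough that $\delta<1$. Let $Y_1=\{0,\dots,K,*\}$, with $\bar q(j)=\sigma$ and $\bar q(*)=1-1/R$.

Give the $N$ points of $X_1$ independent levels $\ell(x)\in\{0,\dots,n\}$, with $\Pr(\ell(x)\ge j)=\rho^j$ for $j\le n$. Put

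$$r(\cdot\mid x)=\begin{cases}(1-\zeta)e_{\ell(x)}+\zeta\bar q,&\ell(x)\le K,\\ \bar q,&\ell(x)=n.\end{cases}$$

Adjoin $\bot$ and define $h$ as in Appendix B. Let $p_{\rm data}$ put mass $1-\delta$ on $\bot$ and spread the rest uniformly over $A=\{\ell=n\}$. Then $q=(1-\delta)e_\bot+\delta\bar q$.

Choose $N$ so large that $|A|\ge\rho^nN/2$ with probability at least $1-1/R$. On this event the instance is well defined and lies in $\mathcal I_0(D)$.

*Oracle.* Let $\pi$ be a queried prior conditioned on $X_1$. Up to known scalings and the known $\bot$ coordinates, the required answers are $T\pi$ and $T^*(\bar q/T\pi)$.

Call a query of round $k$ *shallow* if $\pi(\ell\ge k)\le\theta$. Answer other queries exactly. Answer a shallow query with

$$\mu=\zeta\bar q+(1-\zeta)\sum_x\pi(x)e_{\min\{\ell(x),k-1\}},\qquad \hat g(x)=\begin{cases}T^*(\bar q/\mu)(x),&\ell(x)<k,\\1/\zeta,&\ell(x)\ge k.\end{cases}\tag{10}$$

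For a shallow query, $|\mu-T\pi|\le\theta$ entrywise, and both vectors are at least $\zeta\sigma=R\theta$. They therefore agree within a factor $1+1/R$.

Moreover, $\bar q/\mu\le1/\zeta$, with equality outside $\{0,\dots,k-1\}$. If $\ell(x)\ge k$, then $r(\cdot\mid x)$ gives that set mass at most $1/R$, so $T^*(\bar q/\mu)(x)\in[(1-1/R)/\zeta,\,1/\zeta]$. Since $(1+1/R)/(1-1/R)\le e^{3/R}$, the answers are $3/R$-accurate.

*Hiding.* Consider a simulated run in which every clean sample is $\bot$ and every query is answered by (10). Regard the output as a query of round $n$, and count it as shallow if $\hat p(X_1)=0$.

Formula (10) depends on the levels only through $\min\{\ell,k\}$. The queries of round $k$ are therefore determined by the learner's random seed and $\min\{\ell,k-1\}$. Conditionally on these, $\mathbb E\,\pi(\ell\ge k)\le\rho$. By Markov's inequality and a union bound, all queries are shallow with probability at least $1-nQ\rho/\theta=1-1/R$.

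We can thus fix levels with $|A|\ge\rho^nN/2$ for which this probability, now over the seed alone, is at least $1-2/R$. With probability at least $1-2/R-m\delta$, the real run coincides with the simulated one and has a shallow output. In that case

$$T\hat p(*)\le(\zeta+\theta)\,t\,q(*)\le2\zeta t\,q(*),\qquad t=\hat p(X_1)/\delta.$$

Lemma 3 with $U=\{*\}$ gives

$$\mathbb E\,J_0(\hat p)\ge(1-2/R-m\delta)\,\delta\,\Lambda_\varphi(R).$$

Since $\log(1/\rho)=R+\log(n^2QR^3)$, the right side tends to $D/(K+1)$ as $R\to\infty$.

*Injectivity.* Append to each observation a label $z\in X$, drawn independently given $x$ with probability

$$\frac{1+\mathbf 1\{z=x\}/R}{|X|+1/R}.$$

The law of $z$ determines the input distribution, so the new operator $T'$ is injective. For every $p$, including $p_{\rm data}$, the value $T'p(y,z)$ is within a factor $e^{\pm1/R}$ of $Tp(y)/|X|$. Hence $g_p$ changes by a factor at most $e^{\pm2/R}$.

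The old answers, with $q$ and $Tp$ spread uniformly over $z$, are therefore $5/R$-accurate for the new instance. Given a learner for the new instance, apply the preceding argument to the learner that feeds it these answers. By data processing, appending $z$ cannot decrease the error. ∎

**Proof of Proposition 3.** Concavity gives $\log(1-\gamma+\gamma g)\ge\gamma\log g$. By (9), step $k$ of (2) reduces $\mathrm{KL}(p_{\rm data}\|p^k)$ by at least $\gamma J_0(p^k)$. Thus $\min_{k\le K}J_0(p^k)\le D/(\gamma K)$, which is the bound of Lu et al. Since $H^2\le\mathrm{KL}$, it remains to prove the lower bound for $H^2$.

Take $X=Y=\{\bot,0,1\}$ and $\delta,\epsilon\in(0,1)$, with

$$r(\bot\mid\bot)=r(1\mid1)=1,\qquad r(0\mid0)=\epsilon,\qquad r(1\mid0)=1-\epsilon.$$

Let $p_{\rm data}=(1-\delta,0,\delta)$ and $h=(1-\delta,\ \delta(1-t_0),\ \delta t_0)$, where $t_0=e^{-D/\delta}$. Then $\mathrm{KL}(p_{\rm data}\|h)=D$.

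The iterates have the same form as $h$, with $t_{k+1}\le t_k\big(1+\gamma\epsilon/(1-\epsilon)\big)$. Choose $\epsilon$ so that

$$\frac{\epsilon}{1-\epsilon}=\frac{(1-\sqrt\delta)D}{\delta\gamma K}.$$

Then $t_k\le e^{-D/\sqrt\delta}$ for all $k\le K$. Since $q(0)=0$,

$$H^2(q,Tp^k)\ge\delta\epsilon(1-t_k)\ge(1-\epsilon)(1-\sqrt\delta)\big(1-e^{-D/\sqrt\delta}\big)\frac D{\gamma K}.$$

To give $q$ full support, move mass $\kappa$ from $r(1\mid1)$ to $r(0\mid1)$. The first $K$ iterates and their errors are continuous at $\kappa=0$, because every entry of $Tp^k$ is positive there. Let $\kappa\to0$, then $K\to\infty$, and finally $\delta\to0$. ∎

## D Theoretical results related to pruned conjugate projections

**Lemma 4.** *If $L\ge1$, $b>0$ and $0\le z\le\min\{a,Lb\}$, then*

$$(z-1)^2\le8L\big[\eta(a)+a\varphi(b)\big]+2(a-z).$$

*Proof.* We use $\eta(1)=\eta'(1)=0$ and $\eta''(t)=1/t$.

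If $z\le1$, put $a'=\min\{a,1\}$. Then $(1-z)^2\le2(1-a')^2+2(a'-z)^2\le4\eta(a)+2(a-z)$.

If $1<z\le4L$, then $\eta(a)\ge\eta(z)\ge(z-1)^2/(8L)$.

If $z>4L$, then $b>4$, and so $\varphi(b)\ge b/3$. Hence $(z-1)^2\le z^2\le Lab\le3La\varphi(b)$. ∎

**Proof of Theorem 4.** *Lower bound.* Apply Lemma 2 with $\delta=D/\log N$, which is less than $1$ for large $K$. By (4), the instance lies in $\mathcal I_0(D)$. By Lemma 3, its error is at least $D\Lambda_f(R)/\log N$. For fixed $R$ and $Q$, equation (3) gives $\log N\sim K\log K$. Let $K\to\infty$ and then $R\to\infty$.

*Upper bound.* Rescale $f$ so that $f(0)=1$. Write $\mathbb E$ for $\mathbb E_q$. Extend the definitions of $a_k$ and $s_k$ to $k=K$, and put

$$\tilde a_k=T\tilde p^k/q,\qquad\epsilon_k=\mathrm{KL}(p^k\|p^{k-1}),\qquad\Delta_k=\sum_x(p^k-\tilde p^k)(x)=\mathbb E(a_k-\tilde a_k).$$

*Step 1: the entropy budget.* We use Csiszár's (1975) inequality. If $p^+$ minimizes $\mathrm{KL}(\cdot\|p')$ over a closed convex set of distributions, with finite minimum, then every $p$ in that set satisfies

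$$\mathrm{KL}(p\|p')\ge\mathrm{KL}(p\|p^+)+\mathrm{KL}(p^+\|p').$$

The distribution $p_{\rm data}$ satisfies both constraints in every round. By induction, the projections exist, $\mathrm{KL}(p_{\rm data}\|p^k)\le D$, and

$$\sum_{k=1}^K\epsilon_k\le D.\tag{11}$$

In particular, $p^k$ is positive on the support of $p_{\rm data}$, so $a_k>0$. The two constraints read

$$\mathbb E[a_k(a_{k-1}-1)]=0,\qquad\mathbb E[w_k(a_k-1)]=0.\tag{12}$$

*Step 2: little mass is pruned.* Convexity and nonnegativity of $\eta$ give $\eta(t)\ge(t-L)_+\log L$. Averaging under $p^{k-1}$ with $t=p^k/p^{k-1}$ yields

$$\Delta_k\le\epsilon_k/\log L.\tag{13}$$

*Step 3: the remaining residual has small second moment.* Data processing and the first identity in (12) give

$$\epsilon_k\ge\mathbb E\Big[a_k\log\frac{a_k}{a_{k-1}}\Big]=\mathbb E\big[\eta(a_k)+a_k\varphi(a_{k-1})\big].$$

Since $T$ preserves order, $\tilde a_k\le\min\{a_k,La_{k-1}\}$. Lemma 4 and (13) then give

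$$\mathbb E(\tilde a_k-1)^2\le8L\epsilon_k+2\Delta_k\le10L\epsilon_k.\tag{14}$$

*Step 4: a potential for the accumulated residual.* Define

$$\Psi(s)=\max_{w\ge-1}\big(ws-cw^2/2\big).$$

Then $\Psi(0)=0$, and $\Psi'(s)=\max\{s/c,-1\}$ is $1/c$-Lipschitz. We have $s_k=s_{k-1}+\tilde a_k-1$ and $w_k=\Psi'(s_{k-1})$. Therefore

$$\mathbb E\Psi(s_k)-\mathbb E\Psi(s_{k-1})\le\mathbb E[w_k(\tilde a_k-1)]+\frac{\mathbb E(\tilde a_k-1)^2}{2c}.$$

By (12), the first term on the right equals $\mathbb E[-w_k(a_k-\tilde a_k)]$. This is at most $\Delta_k$, because $w_k\ge-1$. Summing over $k$ and using (11), (13) and (14),

$$\mathbb E\Psi(s_K)\le\frac D{\log L}+\frac{5LD}c.\tag{15}$$

*Step 5: from the potential to the error.* Let $\Delta=\sum_k\Delta_k\le D$, assume $K>D$, and put $\hat a=T\hat p/q$. Then

$$s_K=(K-\Delta)(\hat a-1)-\Delta.$$

At each $y$, take $w=f(\hat a)/(\hat a-1)$, with $w=0$ if $\hat a=1$. Convexity gives $f(t)\le1-t$ on $[0,1]$, so $w\ge-1$. Admissibility gives $w^2\le Cf(\hat a)$. Using this $w$ in the definition of $\Psi$, together with $\Delta w\le cw^2/2+\Delta^2/(2c)$, we obtain

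$$\Psi(s_K)\ge(K-\Delta)f(\hat a)-\Delta w-\frac{cw^2}2\ge(K-D-Cc)f(\hat a)-\frac{D^2}{2c}.$$

Take expectations and apply (15). Whenever $K>D+Cc$,

$$D_f(T\hat p\,\|\,q)\le\frac{D/\log L+5LD/c+D^2/(2c)}{K-D-Cc}.$$

With $L=K/\log^3K$ and $c=K/\log K$, we have $L\ge e$ for large $K$. The numerator is $(1+o(1))D/\log K$ and the denominator is $(1-o(1))K$, which completes the proof. ∎
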